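# Finite-time and fixed-time consensus of disturbed heat equations by boundary control and scalar relative measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-time consensus (FTC) and fixed-time consensus (FXC) of identical one-dimensional heat equations. Each agent is actuated at one end, where a measurable disturbance with known bound also acts. It measures only temperature differences with its neighbors at the other, insulated end. Given any relay protocol that brings disturbed single integrators to consensus, we construct a continuous, time-invariant scalar filter with arbitrarily short memory. Through this filter, and with exact measurements, the same protocol with the same gains makes the whole temperature profiles coincide in finite time from all initial data. The design tolerates an unknown reaction term, entire in the state and with a known majorant, for small initial disagreement and along bounded solutions. With a common clock, it gives global FXC for unknown linear reaction terms of known size on every directed graph with a spanning tree. For linear agents, no other position of the sensor permits FTC. Without reaction, noise of size $\nu$ leaves a worst-case error $(\log(1/\nu))^{-1/2+o(1)}$, and this exponent is optimal.

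## 1. Introduction

Finite-time consensus of multi-agent systems (MASs) is well understood for single integrators, where sign and fractional-power protocols force exact agreement [1, 2]. Fixed-time designs make the terminal time independent of the initial state [3]. Wang, Li and Huang [4] carried both objectives over to disturbed heat equations. Their controllers act at every point of the domain and use the complete relative profiles of neighboring agents.

A diffusion process is often accessible only at its boundary, and there the known consensus results are asymptotic. Pilloni, Pisano, Orlov and Usai [5] synchronize heat equations with collocated boundary actuators and sensors under smooth disturbances. Bi, Zheng, Zhu and Zhang [6] use inputs at both ends and obtain exponential synchronization under observable boundary disturbances. Boundary FTC is known for first-order hyperbolic agents [7].

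A single undisturbed heat equation with known coefficients can be stabilized in finite time by time-varying state feedback [8, 9], by state-dependent switching [10], or by output feedback with gains that blow up [11]. With boundary disturbances, the fixed-time controller of [12] gives input-to-state stability. Exact finite-time rejection from a scalar output is achieved by Levant's higher-order sliding modes [13], which require a finite relative degree.

We consider $N\ge2$ agents
$$
\begin{cases}
y_{i,t}=y_{i,xx}+g(x,y_i),\qquad 0<x<1,\\
y_{i,x}(0,t)=0,\qquad y_{i,x}(1,t)=u_i(t)+d_i(t),\\
y_i(\cdot,0)=y_i^0\in C[0,1],
\end{cases}\tag{1}
$$
where $d_i$ is measurable and $|d_i|\le d_{\max}$. The length and diffusivity are known and scaled to one. For each neighbor $j$, agent $i$ measures only
$$
\zeta_{ij}(t)=y_i(0,t)-y_j(0,t)+\nu_{ij}(t),\tag{2}
$$
where $\nu_{ij}$ is noise. For $g=0$ the transfer function from input to output is $1/(\sqrt s\sinh\sqrt s)$, so the relative degree is infinite. We know of no earlier result on exact finite-time disturbance rejection in this setting, even for two agents. Our contributions are as follows.

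(1) **A transfer theorem.** Let $g=0$ and let the measurements be exact. Every relay protocol that achieves asymptotic consensus for disturbed single integrators achieves global FTC for (1), once each $\zeta_{ij}$ is passed through a suitably tuned filter (Theorem 3.1). This covers every directed graph with a spanning tree. It also yields a necessary and sufficient gain condition for the sign protocol on switching undirected graphs with forged signals. Reliability under cyber attacks was left open in [4].

(2) **Unknown reaction terms.** The protocol does not use $g$. If $g$ is entire in the state with a known majorant, a short enough memory gives FTC along bounded solutions with small initial disagreement (Theorem 3.2). For $g=q(x)y$, with only a bound on $q$ known, a version that uses a common clock gives global FXC in any prescribed time (Theorem 3.3). Both results assume exact measurements.

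(3) **Matching limitations.** Let $d_{\max}>0$. For linear agents, FTC is impossible if the sensor is moved to any other point, including the collocated point used in [5]. For $g=0$, no protocol improves the exponent in our noise estimate (Theorem 3.4).

Several ingredients come from earlier work. These are the flatness series [14], the backstepping transformation [15] and its nonlinear Volterra form [16], implicitly defined gains [17], and the compactness proof of robustness for homogeneous inclusions [18]. The main new ingredient is Lemma 2.7. It provides one nonlinear sliding variable that is, at every amplitude, almost a linear functional, with zero dynamics that become faster as the amplitude decreases. Links that never compare their gains therefore behave as if they shared one linear sliding variable.

Section 2 collects the lemmas and defines the protocol. Section 3 proves the main results, Section 4 gives two examples, and Section 5 concludes.

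*Notations.* The supremum norm of a function is $\|\cdot\|$. For vectors and matrices, $|\cdot|$ is the largest modulus of an entry. For $p\in\mathbb R^N$, put $\delta p=(p_i-p_j)_{i,j}$. The map $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}0=[-1,1]$. The space $\mathbb W$ consists of the real functions $f=\sum_{n\ge0}f_n\cos n\pi x$ with $\|f\|_{\mathbb W}=\sum|f_n|<\infty$. It is a Banach algebra containing $H^1(0,1)$. For a profile $z$, we write $Z(x)=\int_0^xz$.

## 2. Preliminaries

### 2.1. Graph theory and relay laws

A graph is given by weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ has access to $\zeta_{ij}$. It has a *spanning tree* if the agents can be numbered so that every $i\ge2$ has a parent $j(i)<i$ with $a_{i\,j(i)}>0$. For symmetric weights, put
$$
\operatorname{cut}(I)=\sum_{i\in I,\ j\notin I}a_{ij},\qquad
\kappa=\min\left(\frac{\operatorname{cut}(I)}{\#I}+\frac{\operatorname{cut}(I')}{\#I'}\right),
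$$
where $I,I'$ range over disjoint nonempty sets of agents. The graph is connected exactly when $\kappa>0$.

**Definition 2.1.** A *relay law* is a bounded set-valued map $F$ from the antisymmetric $N\times N$ matrices to $\mathbb R^N$, with closed graph and nonempty convex values, such that $F(a\xi)=F(\xi)$ for all $a>0$.

Let $D=[-d_{\max},d_{\max}]^N$. Our only hypothesis on $F$ concerns single integrators.

**(H)** Every absolutely continuous solution of $\dot p\in F(\delta p)+D$ on $[0,\infty)$ satisfies $|\delta p(t)|\to0$.

Throughout, $U$ is a bound for the elements of $F(\xi)+D$, and $V=2U+1$.

### 2.2. Critical lemmas

The first three lemmas are classical.

**Lemma 2.1** [19, Theorem 1.4.1]. Let $F$ be a bounded set-valued map between Euclidean spaces, with closed graph and nonempty convex values. Suppose that, on a bounded interval, $u^n\in F(\xi^n)$ a.e., $\xi^n\to\xi$ a.e., and $u^n\to u$ weakly in $L^1$. Then $u\in F(\xi)$ a.e.

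**Lemma 2.2** [20, Theorem 1.3.5]. Let $a_1\ge a_2\ge\dots>0$ have finite sum $a$. There is a smooth $\chi\ge0$ supported in $[0,a]$ with $\int\chi=1$ and $\int|\chi^{(k)}|\le2^k/(a_1\cdots a_k)$.

**Lemma 2.3** [21, 22]. For $\tau,Q>0$ there is $C$ such that, whenever $\|q\|\le Q$, every solution of $\varphi_t=\varphi_{xx}+q(x)\varphi$ with homogeneous Neumann conditions satisfies $\|\varphi(\cdot,\tau)\|_{L^2(0,1)}\le C\|\varphi(0,\cdot)\|_{L^2(0,\tau)}$.

Let $e^{t\Delta}$ be the Neumann heat semigroup, and put
$$
K(x,t)=1+2\sum_{n\ge1}(-1)^ne^{-n^2\pi^2t}\cos n\pi x=\frac1{\sqrt{\pi t}}\sum_{m\in\mathbb Z}e^{-(x-1-2m)^2/(4t)}.\tag{3}
$$
A *solution with flux* $v\in L^\infty_{\rm loc}$ is a continuous function satisfying
$$
y(t)=e^{t\Delta}y(0)+\int_0^tK(\cdot,t-\theta)v(\theta)\,d\theta+\int_0^te^{(t-\theta)\Delta}g(\cdot,y(\theta))\,d\theta.\tag{4}
$$
When $g=0$ we call it a *heat solution*. We have $\|K(\cdot,t)\|_{\mathbb W}\le1+t^{-1/2}$ and $\|e^{t\Delta}f\|_{\mathbb W}\le(1+t^{-1/2})\|f\|$. Hence solutions are continuous in $\mathbb W$ for $t>0$, and also at $t=0$ if $y(0)\in\mathbb W$.

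Splitting a cosine series at an index $m\ge1$ and applying the Cauchy–Schwarz inequality gives
$$
\|f\|_{\mathbb W}\le3\sqrt m\,\|f\|+\|f'\|_{L^2}/\sqrt m.\tag{5}
$$

**Lemma 2.4.** Let $z$ be a heat solution with flux $|v|\le V$. Then $Z_t=Z_{xx}=z_x$ for $0\le x<1$ and $t>0$, and $\frac d{dt}Z(1,t)=v$. Moreover:

(i) $\|z_x(t)\|\le V+\|z(0)\|/t$.

(ii) $\|z(t)\|\le\|z(0)\|+V(t+2\sqrt t)$, and the same holds in the norm of $\mathbb W$.

(iii) At any time at which $\|z_x\|\le V+1$ and $\|Z\|\le1$,
$$
\|z\|\le(V+3)\|Z\|^{1/2},\qquad\|z\|_{\mathbb W}\le6(V+3)\|Z\|^{1/4}.
$$

**Proof.** The identities and (ii) follow from (4).

For (i), the maximum principle gives $K_x\ge0$ and $\int_0^\infty K_x\,dt=x$ for $0\le x<1$. Also $\|(e^{t\Delta}f)_x\|\le\|f\|/t$. This follows from the Gaussian bound $\|f\|/\sqrt{\pi t}$ when $t\le\pi$, and from the cosine series when $t\ge\pi$.

For (iii), assume $Z\ne0$. Every subinterval of length $l\le1$ contains a point where $|z|\le2\|Z\|/l$. Thus $\|z\|\le2\|Z\|/l+(V+1)l$. Take $l=\|Z\|^{1/2}$, and then use (5) with $m=\lceil\|Z\|^{-1/2}\rceil$. ∎

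The next lemma adapts the argument of [18].

**Lemma 2.5.** Let the relay law $F$ satisfy (H). There is $\gamma\in(0,1/4]$ with the following property. Let $r$ be positive, nonincreasing and 1-Lipschitz on $[t_0,t_1]$. Let $p$ be absolutely continuous, and suppose that for measurable $b$ and antisymmetric measurable $e$,
$$
\dot p\in F(\delta p+e)+D+b,\qquad|e|\le\gamma r,\qquad|b|\le\gamma,\qquad|\delta p(t_0)|\le\gamma r(t_0).
$$
Then $|\delta p|\le r/4$ on $[t_0,t_1]$.

**Proof.** We claim that there is an integer $n\ge1$ such that, for every $a>0$, no solution with $|e|\le a/n$, $|b|\le1/n$ and $|\delta p(0)|=a$ has $|\delta p|\ge a/2$ throughout $[0,na]$.

The scaling $p(at)/a$ reduces the claim to $a=1$. If it fails, take a counterexample for each $n$, translated so that $p_1(0)=0$. These functions are uniformly Lipschitz. By the Arzelà–Ascoli theorem and Lemma 2.1, a subsequence converges to a solution of $\dot p\in F(\delta p)+D$ with $|\delta p|\ge1/2$ on $[0,\infty)$. This contradicts (H).

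Put $L=1+2(U+1)n$, $\gamma=1/(8Ln)$ and $a(t)=r(t)/(8L)$. Only times $t$ with $|\delta p(t)|>a(t)$ need attention. Let $t'<t$ be the last earlier time with $|\delta p(t')|=a(t')=:a'$. On $[t',\min\{t,t'+na'\}]$ we have $|e|\le a'/n$ and $|\delta p|\ge a\ge a'/2$. The claim therefore forces $t<t'+na'$. Consequently,
$$
|\delta p(t)|\le a'+2(U+1)na'=La'\le2La(t)=r(t)/4.\qquad∎
$$

We next recover the state exactly without knowing the flux. No derivative of the measurement is taken.

**Lemma 2.6.** For every $h>0$ there is a continuous odd map $\mathcal O:C[0,h]\to C[0,1]$ with the following properties.

(i) If $z$ is a heat solution, $t>h$, and $\|z_x\|\le V+1$ on $[t-h,t]$, then $\mathcal O(z(0,t-\cdot))=Z(\cdot,t)$.

(ii) If $\|f-\tilde f\|\le\nu\le1/2$, then $\|\mathcal Of-\mathcal O\tilde f\|\le\omega(\nu)$, where $\omega(\nu)=C(V,h)/\log(1/\nu)$ and $\omega(0)=0$.

**Proof.** For an integer $n\ge4/h$, apply Lemma 2.2 with $a_j=4/(n+j)^2$. The resulting $\chi_n$ is supported in $[0,4/n]$, and
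$$
\int|\chi_n^{(k)}|\le2^{-k}\binom{n+k}k^2k!^2\le2^{-k}4^{n+k}k!^2\le4^n2^{-k}(2k+1)!.
$$
Hence
$$
(\mathcal O_nf)(x)=\sum_{k\ge0}\frac{x^{2k+1}}{(2k+1)!}\int_0^h\chi_n^{(k)}(\theta)f(\theta)\,d\theta
$$
defines a linear operator of norm at most $2\cdot4^n$.

In the setting of (i), let $f=z(0,t-\cdot)$ and $A_k(x)=\int\chi_n^{(k)}(\theta)Z(x,t-\theta)\,d\theta$. Integration by parts gives $A_k''=A_{k+1}$. Also $A_k(0)=0$ and $A_k'(0)=\int\chi_n^{(k)}f$. Thus $\mathcal O_nf$ is the Taylor series of $A_0$. The remainder of order $2m$ is at most
$$
\|A_m\|/(2m)!\le(2m+1)4^n2^{-m}\sup_{[t-h,t]}\|Z\|,
$$
which tends to zero. So $\mathcal O_nf=A_0$. Since $|Z_t|\le V+1$,
$$
\|\mathcal O_nf-Z(\cdot,t)\|\le4(V+1)/n.\tag{6}
$$

Let $n_k=2^k\lceil4/h\rceil$, and let $\operatorname{sat}_a$ denote pointwise truncation to $[-a,a]$. For arbitrary $f\in C[0,h]$, define
$$
\mathcal Of=\mathcal O_{n_0}f+\sum_{k\ge0}\operatorname{sat}_{6(V+1)/n_k}\big(\mathcal O_{n_{k+1}}f-\mathcal O_{n_k}f\big).
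$$
The series converges uniformly in $f$, so $\mathcal O$ is continuous and odd. In the setting of (i), no truncation is active, by (6), and the series telescopes to $Z(\cdot,t)$.

For (ii), we have
$$
\|\mathcal Of-\mathcal O\tilde f\|\le2\cdot4^{n_0}\nu+\sum_k\min\{4\cdot16^{n_k}\nu,\ 12(V+1)/n_k\}.
$$
The terms with $16^{n_k}\le\nu^{-1/2}$ sum to at most $8\sqrt\nu$. The others sum to $O(1/\log(1/\nu))$. ∎

We now construct the sliding variable. For $Z\in C[0,1]$ and $\rho\ge0$, set
$$
(JZ)(x)=\frac12\int_0^x\xi Z(\xi)\,d\xi,\qquad\phi_\rho(x)=e^{-\rho(1-x)}\cos x,
$$
$$
|Z|_\rho=\big\|e^{2\rho^2J}Z/\phi_\rho\big\|,\qquad\ell_\rho Z=(e^{2\rho^2J}Z)(1).
$$
If $Z\in C^2[0,1)$ and $Z(0)=0$, integration by parts gives $(JZ)''=JZ''+Z$. By induction, $(J^nZ)''=J^nZ''+nJ^{n-1}Z$, and therefore
$$
(e^{\lambda J}Z)''=e^{\lambda J}Z''+\lambda e^{\lambda J}Z.\tag{7}
$$
Thus $e^{\lambda J}$ is the backstepping transformation of [15], written as a group.

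For $0<\varepsilon\le1/40$, define the schedule
$$
\rho(s)=0\quad(s\le\varepsilon^{-3}),\qquad\rho(s)=s^{2/3}-\varepsilon^{-2}\quad(s\ge\varepsilon^{-3}).
$$
It satisfies $0\le\rho'\le\varepsilon$.

**Lemma 2.7.** For all $\rho\ge0$,
$$
e^{-5\rho}\|Z\|\le|Z|_\rho\le2e^{5\rho}\|Z\|,\qquad|\ell_\rho Z|\le|Z|_\rho,\qquad\big|\partial_\rho e^{2\rho^2J}Z\big|\le4|Z|_\rho\,\phi_\rho.\tag{8}
$$
Moreover, there is a continuous odd map $\Sigma:C[0,1]\to\mathbb R$ such that, for every $s\in\mathbb R$,
$$
|Z|_{\rho(s)}\le e^{-s}\quad\Longrightarrow\quad|\Sigma(Z)-\ell_{\rho(s)}Z|\le4\varepsilon e^{-s}.\tag{9}
$$

**Proof.** Since $\cos1>1/2$, we have $\rho J\phi_\rho\le\frac12e^{-\rho(1-x)}\le\phi_\rho$. As $\partial_\rho e^{2\rho^2J}=4\rho Je^{2\rho^2J}$, the last inequality in (8) follows. Together with $|\partial_\rho\log\phi_\rho|\le1$, it shows that $\log|Z|_\rho$ is 5-Lipschitz in $\rho$ for $Z\ne0$. The other inequalities follow from $\|Z\|\le|Z|_0\le2\|Z\|$ and $\phi_\rho\le1$.

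For $Z\ne0$, the function $s+\log|Z|_{\rho(s)}$ increases with slope at least $7/8$. It has a unique zero $s(Z)$, which is continuous in $Z$ and tends to $+\infty$ as $Z\to0$. Define
$$
\Sigma(Z)=\ell_{\rho(s(Z))}Z,\qquad\Sigma(0)=0.
$$
This map is odd. It is continuous, including at $0$, because $|\Sigma(Z)|\le e^{-s(Z)}$.

If $0<|Z|_{\rho(s)}\le e^{-s}$, then $s(Z)\ge s$, and $|Z|_{\rho(\theta)}\le e^{-\theta}$ for all $\theta\le s(Z)$. By (8),
$$
|\Sigma(Z)-\ell_{\rho(s)}Z|\le\int_s^{s(Z)}4\rho'(\theta)e^{-\theta}\,d\theta\le4\varepsilon e^{-s}.\qquad∎
$$

The last lemma is needed only when $g\ne0$. In the spirit of [16], it moves the reaction term into the boundary flux. It is used in the analysis and does not enter the protocol.

Let $\Gamma(r)=\sum_l\Gamma_lr^l$ be entire with $\Gamma_l\ge0$. We say that $g$ has *majorant* $\Gamma$ if $g(x,y)=\sum_{l\ge0}q_l(x)y^l$ with $\|q_l\|_{\mathbb W}\le\Gamma_l$. Examples are $\sin y$, $e^y$, and polynomials in $y$ with coefficients in $H^1$.

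**Lemma 2.8.** Let $g$ have majorant $\Gamma$. There is a continuous map $\Psi:\mathbb W\to C^1[0,1]$, with $\Psi(f)(0)=\Psi(f)'(0)=0$, that has the following properties.

(i) If $y$ is a solution with flux $v$ and $y(0)\in\mathbb W$, then $y+\Psi(y)$ is a heat solution with flux $v+\Psi(y)'(1)$.

(ii) For each $B$ there is $\beta=\beta(\Gamma,B)$ such that, if $\|f_1\|_{\mathbb W},\|f_2\|_{\mathbb W}\le B$, $\psi=\Psi(f_1)-\Psi(f_2)$ and $z=f_1-f_2+\psi$, then
$$
\|\psi'\|\le\beta\min\{\|f_1-f_2\|_{\mathbb W},\ \|z\|_{\mathbb W}\}.
$$

If $g=q(x)y$, then $\Psi$ is linear and $\beta$ can be chosen independent of $B$.

**Proof.** *Construction.* Regard $\mathbb W$ as the real even part of the algebra of absolutely convergent Fourier series on $\mathbb T=\mathbb R/2\mathbb Z$. A bounded $n$-linear form on this algebra is determined by its *symbol*, namely its values on $(e^{ik_1x},\dots,e^{ik_nx})$ for $k\in(\pi\mathbb Z)^n$. Its norm is the supremum of the modulus of the symbol. Write $|k|_2$ for the Euclidean norm.

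A *series* $\Phi$ is a sequence of such forms, one of each degree $n\ge0$. It is evaluated by putting $f$ in every slot and summing. Write $\Phi\prec M$ if the norms of its forms are bounded by the corresponding Taylor coefficients of $M$.

Define $\mathcal N\Phi$ by replacing one slot by $q_l$ times the product of $l$ new arguments, and summing over the slots and over $l$. Then $(\mathcal N\Phi)(f)=\Phi'(f)[g(\cdot,f)]$, and $\Phi\prec M$ implies $\mathcal N\Phi\prec\Gamma M'$.

For $0\le x\le1$, let $\Phi_0(x)(f)=\frac12(f(x)+f(-x))$. Define, symbol by symbol,
$$
\Phi_{m+1}(x)=\int_0^x\frac{\sin((x-\xi)|k|_2)}{|k|_2}\,\mathcal N\Phi_m(\xi)\,d\xi.
$$
Let $M_0(r)=r$ and $M_{m+1}=\Gamma M_m'$. Induction gives, for $m\ge1$,
$$
\Phi_m(x)\prec\frac{x^{2m}}{(2m)!}M_m,\qquad\partial_x\Phi_m(x)\prec\frac{x^{2m-1}}{(2m-1)!}M_m.
$$
Convexity gives $M_j'(r)\le mM_j(r+1/m)$ for $r\ge0$. Using this $m$ times, we get $M_m(r)\le(r+1)(m\Gamma(r+1))^m$. Hence $M=\sum_{m\ge1}M_m/(2m-1)!$ is entire.

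Put $\Psi(f)(x)=\sum_{m\ge1}\Phi_m(x)(f)$ and $\Phi=\sum_{m\ge0}\Phi_m$. These are real for real $f$, because the multipliers are real and even. By dominated convergence, $\Psi(f)\in C^1[0,1]$. On the ball of radius $B$,
$$
\|\Psi(f)'\|\le M(B),\qquad\|\Psi(f_1)'-\Psi(f_2)'\|\le M'(B)\|f_1-f_2\|_{\mathbb W}.\tag{10}
$$
The symbols satisfy $\partial_x^2\Phi=-|k|_2^2\Phi+\mathcal N\Phi$. For smooth $f$, absolutely convergent summation therefore gives
$$
\partial_x^2\Phi(x)(f)=\Phi(x)'(f)[f''+g(\cdot,f)].\tag{11}
$$

*Locality.* For $x<1$, each form in $\Phi_m(x)$ vanishes if one of its arguments vanishes near $[-x,x]$. By mollification, this is equivalent to saying that the form, viewed as a distribution on $\mathbb T^n$, is supported in $[-x,x]^n$.

The property is clear for $m=0$, and $\mathcal N$ preserves it. The multiplier $\sin((x-\xi)|k|_2)/|k|_2$ is the wave propagator on $\mathbb T^n$. By finite propagation speed, it carries distributions supported in $[-\xi,\xi]^n$ to distributions supported in $[-x,x]^n$. This completes the induction.

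*Proof of (i).* On $\mathbb T$, the even extension of $y$ solves $y_t=y_{xx}+g(\cdot,y)$ with a point source of strength $2v$ at $x=1$. Convolve in $x$ with an even mollifier $j_a$ supported in $[-a,a]$. The result $y^a$ satisfies
$$
y^a_t=y^a_{xx}+g(\cdot,y^a)+E_a+2v\,j_a(\cdot-1),
$$
where $E_a\to0$ in $\mathbb W$, locally uniformly in time.

For $x<1-a$, locality removes the last term from $\partial_t\Phi(x)(y^a)$. By (11),
$$
(\partial_t-\partial_x^2)\Phi(x)(y^a)=\Phi(x)'(y^a)[E_a].
$$
Letting $a\to0$ shows that $y+\Psi(y)$ solves the heat equation in distributions. So $\Psi(y)$ solves it with source $-g(\cdot,y)$. Both $\Psi(y)$ and its $x$-derivative are continuous up to the boundary. Testing against $\cos n\pi x$ shows that $\Psi(y)$ satisfies (4) with this source and with flux $\Psi(y)'(1)$. Adding (4) for $y$ proves (i).

*Proof of (ii).* The first bound is in (10). By (5), any $f\in H^1$ with $f(0)=0$ has $\|f\|_{\mathbb W}\le4\|f'\|_{L^2}$. For $x<x'<1$, put $\tilde\psi(\xi)=\psi(\min\{\xi,x'\})$ and
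$$
f_3=f_1+\psi-\tilde\psi=f_2+z-\tilde\psi.
$$
Then $f_3=f_1$ on $[-x',x']$, and $\|f_3\|_{\mathbb W}\le B':=B+8M(B)$. Locality and (10) give
$$
|\psi'(x)|=|\Psi(f_3)'(x)-\Psi(f_2)'(x)|\le M'(B')\big(\|z\|_{\mathbb W}+4\|\psi'\|_{L^2(0,x')}\big).
$$
Let $x'\downarrow x$, square, and apply Gronwall's inequality to obtain the second bound.

For $g=q(x)y$, only forms of degree one occur. So $\Psi$ is linear, and scaling removes the dependence on $B$. ∎

### 2.3. Problem formulation

In (2), the noise is continuous, $\nu_{ji}=-\nu_{ij}$, and $|\nu_{ij}|\le\nu\le1/2$. Antisymmetry means that the two ends of a bidirectional link share one differential sensor. It is no restriction on a one-way link.

**Definition 2.2.** A protocol achieves *FTC* if, for $\nu=0$, all initial data and all admissible disturbances, solutions exist on $[0,\infty)$ and each of them has a time $t^*$ such that
$$
y_i(x,t)=y_j(x,t)\qquad\text{for all }i,j,\quad x\in[0,1],\quad t\ge t^*.
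$$
It achieves *FXC in time $T$* if one can always take $t^*=T$.

Fix a relay law $F$ satisfying (H), and let $\gamma$ be given by Lemma 2.5. Choose $h\in(0,1]$ and $\varepsilon>0$ with
$$
\varepsilon\le\gamma/10,\qquad(V+3)e^{-1/(4\varepsilon^3)}\le\gamma/4.\tag{12}
$$
The filter is the continuous odd functional $\mathcal S=\Sigma\circ\mathcal O$ on $C[0,h]$. It depends only on $V$, $h$ and $\varepsilon$. With the record $\zeta^t(\theta)=\zeta(\max\{t-\theta,0\})$, $0\le\theta\le h$, the protocol is
$$
\sigma_{ij}(t)=\mathcal S(\zeta_{ij}^t),\qquad u(t)\in F(\sigma(t))\quad\text{a.e.}\tag{13}
$$

**Remark 2.1.** Protocol (13) uses exactly the links used by $F$. The other entries of $\sigma$ serve only in the analysis. The inputs obey the same bounds as in the single-integrator protocol.

### 2.4. Solvability of the closed-loop MAS

**Proposition 2.1.** Let $g$ have an entire majorant and satisfy $yg(x,y)\le C(1+y^2)$. Then (1), (2) and (13) have a solution on $[0,\infty)$.

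**Proof.** On $[k/n,(k+1)/n)$, let $u^n$ be a constant element of $F(\sigma^n(k/n))$, where $\sigma^n$ is computed from the solution $y^n$ already constructed. The fluxes are bounded by $U$. Subtracting the flux term in (4) and applying the comparison principle bounds $y^n$ on bounded time intervals, uniformly in $n$. By (4), the $y^n$ are then equicontinuous.

Along a subsequence, $y^n\to y$ locally uniformly and $u^n\to u$ weakly-$*$ in $L^\infty$. Equation (4) passes to the limit. Continuity of $\mathcal S$ gives $\sigma^n(\lfloor nt\rfloor/n)\to\sigma(t)$, and Lemma 2.1 yields (13). ∎

For general $g$, truncation gives a solution until it leaves any prescribed bounded range. We do not claim uniqueness. The convergence results below apply to every solution satisfying their hypotheses.

## 3. Main results

We compare the disagreement with a shrinking amplitude $r(t)$. Given $t_0$ and $0<r_*\le r_0$, write $s=\log(1/r)$ and $\rho=\rho(s)$. Let $r$ solve
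$$
\dot r=-\min\{1,\ \tfrac12(1+\rho^2)r\},\qquad r(t_0)=r_0,\tag{14}
$$
until it reaches $r_*$, and keep $r=r_*$ afterwards. Whatever $r_*$ is, this level is reached within time
$$
\Theta(r_0)=r_0+\int_{\log(1/r_0)}^\infty\frac{2\,ds}{1+\rho(s)^2}.
$$
The integral converges because $\rho(s)^2\sim s^{4/3}$. Moreover, $\Theta(r_0)\le C(1+r_0)$, and $\Theta(r_0)\to0$ as $r_0\to0$. Let $\rho_0$ and $\rho_*$ be the values of $\rho$ at $r_0$ and $r_*$.

**Proposition 3.1.** Let $w_1,\dots,w_N$ be heat solutions on $[0,t_1]$ with fluxes $u_i+d_i+c_i$, where $|c_i-c_j|\le\gamma/4$. Let $u$ be generated by (13) from the signals $w_i(0,t)-w_j(0,t)+\nu_{ij}(t)$. Put $z_{ij}=w_i-w_j$. Let $R>0$ bound all $\|z_{ij}(0)\|$, and let $t_0=h+R\le t_1$. If
$$
\max_{i,j}|Z_{ij}(t_0)|_{\rho_0}\le\gamma r_0,\qquad2e^{5\rho_*}\omega(\nu)\le\varepsilon r_*,\tag{15}
$$
then $|Z_{ij}(t)|_\rho\le r(t)/2$ for all $i,j$ and $t\in[t_0,t_1]$.

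**Proof.** The flux of $z_{ij}$ is bounded by $V$. By Lemma 2.4(i), $\|z_{ij,x}(t)\|\le V+1$ for $t\ge R$. By continuity, it suffices to prove the conclusion on any interval $[t_0,t_2]$ on which all $|Z_{ij}|_\rho\le3r/4$.

*Step 1: all links use almost the same linear functional.* Let $\hat Z_{ij}=\mathcal O(\zeta_{ij}^t)$. Lemma 2.6, (8) and (15) give $|\hat Z_{ij}-Z_{ij}|_\rho\le\varepsilon r$. Hence $|\hat Z_{ij}|_\rho\le r$, and (9) yields
$$
|\sigma_{ij}-\ell_\rho Z_{ij}|\le5\varepsilon r\le\gamma r.\tag{16}
$$

*Step 2: the values of this functional form an integrator network.* Define
$$
p_i=\ell_\rho Z_{i1}+\int_{t_0}^t(u_1+d_1),
$$
so that $p_i-p_j=\ell_\rho Z_{ij}$. Write $z=z_{i1}$. We have
$$
\ell_\rho Z=Z(1)+\int_0^{2\rho^2}(e^{\lambda J}JZ)(1)\,d\lambda,\qquad\partial_tJZ=Jz_x=\tfrac12(xz-Z).
$$
The last function has norm at most $\|z\|$. By (8), $|(e^{\lambda J}f)(1)|\le2e^{5\rho}\|f\|$ for $0\le\lambda\le2\rho^2$. Therefore $\dot p_i=u_i+d_i+b_i$, where
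$$
|b_i|\le\underbrace{|c_i-c_1|}_{(I)}+\underbrace{4\dot\rho r}_{(II)}+\underbrace{4\rho^2e^{5\rho}\|z\|}_{(III)}.
$$
Part (I) is at most $\gamma/4$. Part (II) is at most $4\varepsilon|\dot r|\le\gamma/2$.

Part (III) vanishes unless $s>\varepsilon^{-3}$. In that case $\rho\le s/40$ and $\|Z\|\le e^{5\rho}r\le1$. Lemma 2.4(iii), the inequality $4\rho^2\le e^{2\rho}$ and (12) bound Part (III) by
$$
(V+3)e^{10\rho}r^{1/2}\le(V+3)r^{1/4}\le\gamma/4.
$$
Thus $|b|\le\gamma$. By (15) and (16), Lemma 2.5 applies with $e=\sigma-\delta p$. It gives
$$
|\ell_\rho Z_{ij}|\le r/4\qquad\text{on }[t_0,t_2].\tag{17}
$$

*Step 3: the boundary estimate controls the profile.* Let $Y=e^{2\rho^2J}Z_{ij}$ and $\bar Y=r\phi_\rho/2$. By (7) and (8),
$$
|Y_t-Y_{xx}+2\rho^2Y|\le4\dot\rho r\phi_\rho=8\dot\rho\bar Y.
$$
We also have $\phi_\rho''\le(\rho^2-1)\phi_\rho$, $\ 2\dot s\le1+\rho^2$ and $0\le\dot\rho\le\dot s/40$. Hence
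$$
\bar Y_t-\bar Y_{xx}+2\rho^2\bar Y\ge(1+\rho^2-\dot s-\dot\rho)\bar Y\ge(\dot s-\dot\rho)\bar Y\ge8\dot\rho\bar Y.
$$
The inequality $|Y|\le\bar Y$ holds at $x=0$, where $Y=0$. It holds at $x=1$ by (17), and at $t=t_0$ by (15). Apply the maximum principle successively on the finitely many intervals on which $r$ and $\rho$ are $C^1$. We obtain $|Y|\le\bar Y$ throughout, that is, $|Z_{ij}|_\rho\le r/2$. ∎

**Theorem 3.1 (transfer theorem).** Let $g=0$, let $F$ be a relay law satisfying (H), let $h\in(0,1]$, and assume (12). Then protocol (13) achieves FTC for MAS (1), with
$$
t^*=C\Big(1+\max_{i,j}\|y_i^0-y_j^0\|\Big),
$$
where $C$ depends only on $F$, $d_{\max}$ and $\varepsilon$. Moreover, for every $\alpha\in(0,1/2)$ there is $\nu_0>0$, independent of the initial data, such that for $0<\nu\le\nu_0$ every solution satisfies
$$
\|y_i(t)-y_j(t)\|\le(\log(1/\nu))^{-\alpha}\qquad\text{for all }i,j\text{ and }t\ge t^*.
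$$

**Proof.** Apply Proposition 3.1 with $w_i=y_i$, $c_i=0$ and $R=1+\max\|y_i^0-y_j^0\|$. By Lemma 2.4(ii), $\|Z_{ij}(t_0)\|\le C_1R$ for some $C_1=C_1(V)\ge1$. Take $r_0=2C_1R/\gamma$. Then $\rho_0=0$, the first condition in (15) holds, and $t_0+\Theta(r_0)\le CR=t^*$.

Whenever the second condition in (15) holds, we obtain
$$
\|Z_{ij}(t)\|\le e^{5\rho_*}r_*\qquad(t\ge t^*).\tag{18}
$$
Note that $e^{5\rho_*}=r_*^{-o(1)}$ as $r_*\to0$. If $\nu=0$, every $r_*$ is allowed. Letting $r_*\to0$ gives $Z_{ij}(t)=0$, and hence $y_i(t)=y_j(t)$.

If $\nu>0$, choose $\alpha'\in(2\alpha,1)$ and $r_*=(\log(1/\nu))^{-\alpha'}$. Since $\omega(\nu)=O(1/\log(1/\nu))$, condition (15) holds for small $\nu$. Then (18) and Lemma 2.4(iii) give the stated bound. ∎

To obtain FTC for the heat equations, it now suffices to check (H).

**Corollary 3.1.** Let $g=0$, let the directed graph have a spanning tree, and let $\bar d>2d_{\max}$. With the filter tuned by (12), the protocol
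$$
u_1=0,\qquad u_i\in-\bar d\operatorname{Sign}\sigma_{i\,j(i)}\quad(i\ge2)\tag{19}
$$
achieves FTC.

**Proof.** Consider the integrator network. Once $p_{j(i)}=p_1$ holds permanently, $|p_i-p_1|$ decreases at rate at least $\bar d-2d_{\max}$ whenever it is positive. Induction on $i$ proves (H). ∎

We next treat the sign term of the controller in [4]. Let the weights switch measurably within a finite family of symmetric matrices, and let $\kappa$ be the smallest of their cut constants. Each agent may also receive arbitrary forged signals over additional links of total weight at most $a_*$. It treats these like all other signals, so that
$$
u_i=-\bar d\sum_ja_{ij}(t)\varsigma_{ij}+\bar d\vartheta_i,\qquad\varsigma_{ij}=-\varsigma_{ji}\in\operatorname{Sign}\sigma_{ij},\qquad|\vartheta_i|\le a_*.\tag{20}
$$
Cut conditions for sign coupling of finite-dimensional agents appear in [23, 24].

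**Corollary 3.2.** Let $g=0$ and $\bar d>0$. The filter can be tuned so that (20) achieves FTC for every switching signal and every measurable attack $\vartheta$ if and only if
$$
\bar d(\kappa-2a_*)>2d_{\max}.\tag{21}
$$

**Proof.** Let $F(\sigma)$ be the convex hull of all inputs allowed by (20) over the family of weights. This is a relay law.

Along a solution of the integrator inclusion, let $I$ and $I'$ be the sets of agents attaining $\max p$ and $\min p$. At almost every time, $\dot p_i=\frac d{dt}\max p$ for all $i\in I$, and the analogous statement holds for $I'$. If $|\delta p|>0$, average over each set. Internal links cancel, so
$$
\frac d{dt}|\delta p|\le-\bar d\kappa+2\bar da_*+2d_{\max}.
$$
Thus (21) implies (H), and Theorem 3.1 applies.

If (21) fails, fix weights and sets $I,I'$ attaining $\kappa$. Take $(d_i,\vartheta_i)=(d_{\max},a_*)$ on $I$, and the opposite values on $I'$. Recall that $\frac d{dt}\int_0^1y_i=u_i+d_i$. The mean of $\int_0^1y_i$ over $I$ minus its mean over $I'$ therefore has derivative at least $-\bar d\kappa+2\bar da_*+2d_{\max}\ge0$. If this difference is initially positive, consensus never occurs. ∎

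We now allow a reaction term that the agents do not know.

**Theorem 3.2.** Let $F$ be a relay law satisfying (H), assume (12), and let $\nu=0$. For every entire majorant $\Gamma$ and all $B,T>0$, there are $h,\eta>0$ with the following property. For every $g$ with majorant $\Gamma$, every solution of (1) and (13) on $[0,T_1)$, $T_1\le\infty$, with
$$
\sup_{t<T_1}\|y_i(t)\|_{\mathbb W}\le B,\qquad\|y_i^0-y_j^0\|_{\mathbb W}\le\eta\qquad\text{for all }i,j,
$$
satisfies $y_i(t)=y_j(t)$ for $T\le t<T_1$. For $g=q(x)y$ and initial data in $\mathbb W$, the bound $B$ is not needed.

**Proof.** Put $w_i=y_i+\Psi(y_i)$, $c_i=\Psi(y_i)'(1)$ and $z_{ij}=w_i-w_j$. By Lemma 2.8, $w_i$ is a heat solution with flux $u_i+d_i+c_i$, and $w_i(0,t)=y_i(0,t)$. The functions $c_i$ are continuous, and
$$
|c_i-c_j|\le\beta\|z_{ij}\|_{\mathbb W},\qquad\|z_{ij}(0)\|_{\mathbb W}\le(1+4\beta)\eta.
$$
First choose $r_0\le1$ with
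$$
\Theta(r_0)\le T/2,\qquad6\beta(V+3)r_0^{7/32}\le\gamma/8.
$$
Then choose $h\le\min\{1,T/4\}$ so small that $\mu=h+V(2h+2\sqrt{2h})$ satisfies
$$
\beta\mu\le\gamma/8,\qquad2e^{5\rho_0}\mu\le\gamma r_0.
$$
Set $\eta=h/(1+4\beta)$, $R=h$ and $t_0=2h$.

Initially $|c_i-c_j|\le\gamma/8$. Suppose that all $|c_i-c_j|\le\gamma/4$ on $[0,t_1]$. Up to time $\min\{t_0,t_1\}$, Lemma 2.4(ii) gives $\|z_{ij}\|_{\mathbb W}\le\mu$. If $t_1\ge t_0$, then (15) holds, and Proposition 3.1 gives
$$
\|Z_{ij}\|\le e^{5\rho}r\le r^{7/8}\qquad\text{on }[t_0,t_1].
$$
On this interval, Lemma 2.4 gives $\|z_{ij}\|_{\mathbb W}\le6(V+3)r_0^{7/32}$. Hence $|c_i-c_j|\le\gamma/8$ on all of $[0,t_1]$. By continuity, these estimates hold for every $t_1<T_1$.

Since $t_0+\Theta(r_0)\le T$ and $r_*$ is arbitrary, $z_{ij}(t)=0$ for $t\ge T$. Lemma 2.8(ii) then gives $\Psi(y_i)=\Psi(y_j)$, and so $y_i=y_j$. In the linear case, $\beta$ does not depend on $B$. ∎

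For linear agents, scaling turns this local result into a global one.

**Theorem 3.3.** Let the directed graph have a spanning tree, and let $Q,T>0$. There is one protocol that achieves FXC in time $T$ for every $g=q(x)y$ with $\|q\|_{\mathbb W}\le Q$. Agent $i$ uses only $\zeta_{i\,j(i)}$ and a common clock. Along each solution, the inputs are bounded.

**Proof.** Let $\tau=T/(2N)$. Apply Theorem 3.2 to the two-agent law (19), with $\Gamma(r)=Qr$ and terminal time $\tau$. This fixes $\mathcal S$ and $\eta$.

There is $C_0=C_0(\tau,Q)$ such that every solution of $z_t=z_{xx}+qz$ with flux bounded by $2d_{\max}$ satisfies
$$
\|z(\tau)\|_{\mathbb W}\le C_0\Big(\max_{0\le t\le\tau}|z(0,t)|+d_{\max}\Big).\tag{22}
$$
Indeed, the response to the flux is $O(d_{\max})$ in $\mathbb W$, by (4) and Gronwall's inequality. For the remaining free solution, use Lemma 2.3 on $[0,\tau/2]$, followed by parabolic smoothing from $L^2$ to $H^1\subset\mathbb W$.

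The root applies $u_1=0$. Agent $i\ge2$ applies $u_i=0$ until $t_i=(2i-3)\tau$. It then computes
$$
\Lambda_i=1+\frac{C_0}\eta\Big(\max_{[t_i-\tau,t_i]}|\zeta_{i\,j(i)}|+d_{\max}\Big),
$$
restarts its record at $t_i$, and applies
$$
u_i\in-\Lambda_i\bar d\operatorname{Sign}\mathcal S\big(\zeta^t_{i\,j(i)}/\Lambda_i\big).
$$
Solutions exist by the proof of Proposition 2.1, applied successively from the times $t_i$.

We show by induction that $y_i=y_1$ from time $t_i+\tau$ on. The parent of $i$ coincides with agent 1 from time $t_i-\tau$ on. So (22) applies to $y_i-y_1$ on $[t_i-\tau,t_i]$, and gives $\|(y_i-y_1)(t_i)\|_{\mathbb W}\le\eta\Lambda_i$.

From time $t_i$, the pair $(y_1,y_i)/\Lambda_i$ solves the two-agent closed loop. Its disturbances are admissible because $\Lambda_i\ge1$. Theorem 3.2 completes the induction. Finally, $t_N+\tau\le T$. ∎

In the last theorem, a protocol is any causal rule specifying which input histories are allowed for a given measurement history. It may be centralized, time-varying and unbounded.

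**Theorem 3.4.** Let $d_{\max}>0$. Consider any protocol for which the closed loop without disturbance or noise has a solution $y$ on $[0,\infty)$.

(i) Let $g=q(x)y$ with $q\in\mathbb W$. If the temperatures in (2) are measured at a point $x_*\in(0,1]$ instead of $0$, the protocol does not achieve FTC.

(ii) Let $g=0$, with measurement at $0$. For all sufficiently small $\nu>0$ and every $t\ge1$, there are an admissible disturbance, admissible noise, and a solution $\tilde y$ on $[0,t]$ with the same initial data as $y$, such that
$$
\|\tilde y_1(t)-\tilde y_2(t)\|\ge\frac{d_{\max}}{\sqrt{\pi\log(1/\nu)}}.
$$

**Proof.** (i) Sturm–Liouville theory on $[0,x_*]$ gives $\mu>0$ and $\psi\ne0$ with
$$
\psi''+q\psi=-\mu\psi,\qquad\psi'(0)=0,\qquad\psi(x_*)=0.
$$
Extend $\psi$ to $[0,1]$ by this equation, and scale it so that $|\psi'(1)|\le d_{\max}$. Add $e^{-\mu t}\psi$ to $y_1$, and take $d_1=e^{-\mu t}\psi'(1)$. The measurements are unchanged, so this is a second closed-loop solution with the same inputs. There is no time at which both solutions are in consensus.

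(ii) Let $\tau=1/(4\log(1/\nu))\le1$. Let $\varphi$ be the heat solution with zero initial value whose flux is $d_{\max}$ on $[t-\tau,t]$ and zero earlier. By (3), for $0<\theta\le\tau$,
$$
0\le K(0,\theta)\le4\nu/\sqrt{\pi\theta},\qquad K(1,\theta)\ge1/\sqrt{\pi\theta}.
$$
Hence $|\varphi(0,\cdot)|\le8d_{\max}\nu\sqrt{\tau/\pi}\le\nu$ for small $\nu$, while $\varphi(1,t)\ge2d_{\max}\sqrt{\tau/\pi}$.

Replace $y_1$ by $y_1\pm\varphi$, and take $\nu_{1j}=-\nu_{j1}=\mp\varphi(0,\cdot)$ for $j\ne1$. Both choices leave the measurements unchanged, so both give closed-loop solutions. For one of them, $|\tilde y_1(1,t)-\tilde y_2(1,t)|\ge\varphi(1,t)$, which proves the bound. ∎

## 4. Illustrative examples

**Example 1.** Take $g=0$ and the undirected graph of Example 1 in [4], which has three agents and $a_{12}=a_{13}=1$, $a_{23}=0$. The minimum defining $\kappa$ is attained by $I=\{2\}$ and $I'=\{1,3\}$, so $\kappa=3/2$. Without attacks, the boundary protocol (20) can be tuned to achieve FTC exactly when $\bar d>4d_{\max}/3$.

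For the complete graph with unit weights on $N$ honest agents, $\kappa=N$. Suppose that $m$ malicious agents are also linked to all of them, so that $a_*=m$. Then (21) reads $\bar d(N-2m)>2d_{\max}$. A suitable gain exists exactly when fewer than one third of all agents are malicious.

**Example 2.** Let $g=\lambda y-y^3$, where only $|\lambda|\le20$ is known. Use (19) on any directed graph with a spanning tree. For large $C$, the functions $\pm(C+Ux^2/2)$ are a supersolution and a subsolution. Together with (4) on unit time intervals, this bounds $\|y_i(t)\|_{\mathbb W}$ in terms of $U$ and $\|y_i^0\|_{\mathbb W}$ alone.

The boundedness hypothesis of Theorem 3.2 is therefore automatic, and we may take $\Gamma(r)=20r+r^3$. Given a ball in $\mathbb W$ and a time $T$, one filter synchronizes all sufficiently close initial profiles in that ball exactly by time $T$. The common trajectory need not be small or stationary.

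## 5. Conclusions

One boundary actuator and relative readings at the opposite end suffice for exact finite-time consensus of disturbed heat equations. Every relay protocol that works for single integrators can be reused without raising its gains. The same construction handles unknown entire reaction terms locally along bounded solutions and, with a clock, unknown linear reaction terms globally in fixed time. For linear agents the sensor position is forced, and without reaction the exponent of the logarithmic noise estimate is optimal.

The results require identical one-dimensional agents, a known diffusivity, and disturbances that enter with the control. The filter is an infinite series, and we have not studied its numerical implementation. Two natural remaining questions are whether global FXC is possible without a clock, and whether the transfer theorem extends to higher-dimensional domains.

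## References

[1] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[2] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[4] X. Wang, X. Li and N. Huang, "Finite-time and fixed-time consensus control of multi-agent systems driven by parabolic partial differential equations," arXiv:2305.01830, 2023.

[5] A. Pilloni, A. Pisano, Y. Orlov and E. Usai, "Consensus-based control for a network of diffusion PDEs with boundary local interaction," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[6] Y. Bi, J. Zheng, G. Zhu and J. Zhang, "Robust synchronization for multi-agent systems governed by PDEs with observable and unobservable disturbances," arXiv:2605.19992, 2026.

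[7] X. Wang and N. Huang, "Finite-time consensus of multi-agent systems driven by hyperbolic partial differential equations via boundary control," *Appl. Math. Mech. (English Ed.)*, vol. 42, 2021.

[8] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, 2017.

[9] S. Xiang, "Quantitative rapid and finite time stabilization of the heat equation," *ESAIM Control Optim. Calc. Var.*, vol. 30, 2024.

[10] A. Polyakov, J.-M. Coron and L. Rosier, "On boundary finite-time feedback control for heat equation," *20th IFAC World Congress*, 2017.

[11] D. Steeves, M. Krstic and R. Vazquez, "Prescribed-time $H^1$-stabilization of reaction-diffusion equations by means of output feedback," *European Control Conference*, 2019.

[12] J. Zheng and G. Zhu, "Input-to-state stabilization of 1-D parabolic equations with Dirichlet boundary disturbances under boundary fixed-time control," arXiv:2407.15292, 2024.

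[13] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[14] B. Laroche, P. Martin and P. Rouchon, "Motion planning for the heat equation," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

[15] A. Smyshlyaev and M. Krstic, "Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[16] R. Vazquez and M. Krstic, "Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II," *Automatica*, vol. 44, 2008.

[17] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sb.*, vol. 109, 1979.

[18] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, 2005.

[19] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

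[20] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[21] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Ration. Mech. Anal.*, vol. 43, 1971.

[22] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[23] W. Ben-Ameur, P. Bianchi and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[24] M. Coraggio, P. DeLellis and M. di Bernardo, "Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling," *Automatica*, vol. 129, 2021.
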